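\documentclass{amsart}
\usepackage{fullpage,amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theor}{Theorem}[section]
\newtheorem{lemma}[theor]{Lemma}
\newtheorem{proposition}[theor]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theor]{Definition}
\newtheorem{remark}[theor]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\rp}{{\rm p}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\hX}{\widehat{\mathcal X}}
\newcommand{\hY}{\widehat{\mathcal Y}}
\newcommand{\tX}{\widetilde{\mathcal X}}
\newcommand{\bX}{\overline{\mathcal X}}
\newcommand{\nn}{\mathbf n}
\newcommand{\step}[1]{\smallskip\noindent\underline{#1}\ }

\begin{document}

\title{Rigidity of Random Geometric Graphs on Embedded Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

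\begin{abstract}
Sample points from a closed submanifold $M$ of $\R^N$, and join each pair with a probability that is a nonincreasing function of their Euclidean distance. The existing reconstruction theorem for this model needs the link function to be known and strictly decreasing. For curves, a step function can lose the geometry.

We show that for a generic manifold of dimension at least two, neither assumption is needed. Among models in $\R^N$, the graph determines $M$, the sampling measure and the link up to a similarity, even for the hard-disc graph. The same holds for every hypersurface with no flat or spherical open piece. For generic manifolds we also recover all latent positions in polynomial time. The proofs rest on a Beckman--Quarles theorem for submanifolds, which we derive from a functional transcendence theorem.
\end{abstract}

\maketitle

\section{Introduction}

A random geometric graph records which of $n$ hidden points tend to be close. In the model $G(n,M,\mu,\rp)$, latent points $X_1,\dots,X_n$ are drawn independently from a measure $\mu$ on an unknown submanifold $M\subset\R^N$. Each pair $\{v,w\}$ then becomes an edge, independently, with probability $\rp(\|X_v-X_w\|)$. The classical example is the \emph{hard-disc} link $\rp=\mathbf 1_{[0,r]}$.

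Huang, Jiradilok and Mossel \cite{HJM24} showed that one such graph reveals the shape of $M$, provided that $\rp$ is known and has a strictly negative derivative. Their method estimates edge probabilities and applies $\rp^{-1}$. They also found two non-isometric helices whose graphs have the same law when $\rp$ is a step function.

If $\rp$ is a step function, or is unknown, there is nothing to invert. Nor is there a ruler with which to calibrate distances, since the midpoint of two points of $M$ is usually not on $M$. The hard-disc graph tells us at most which pairs lie at one particular distance. This leaves two questions.

\medskip
\noindent\textbf{Question A.} \emph{Does the graph determine the embedded manifold when the link is an unknown monotone function, possibly a step function?}

\noindent\textbf{Question B.} \emph{If it does, can the latent positions be computed efficiently?}

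\subsection{Our Results}
For a generic manifold of dimension at least two, the answer to both questions is yes. A \emph{model} is a triple $(M,\mu,\rp)$ as follows.

\begin{assumption}\label{as:model}
$M\subset\R^N$ is a compact connected smooth submanifold without boundary, of dimension $d\ge2$. The probability measure $\mu$ has a positive density on $M$. The function $\rp:[0,\infty)\to[0,1]$ is nonincreasing and is not constant on $(0,r_M)$, where $r_M:=0.01\cdot{\rm reach}(M)$.
\end{assumption}

A \emph{piece} of $M$ is a nonempty open subset. We call $M$ \emph{nowhere algebraic} if no nonzero polynomial vanishes on a piece. This holds for a generic embedding (Lemma~\ref{lem:generic}). We call $M$ \emph{nowhere spherical} if no piece lies in a hyperplane or a round hypersphere. Every closed connected real-analytic hypersurface other than a round sphere is nowhere spherical. A \emph{similarity} is an affine map that multiplies all distances by the same positive ratio.

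\begin{theor}\label{thm:ident}
Let $(M,\mu,\rp)$ and $(M',\mu',\rp')$ be models in $\R^N$ and $\R^{N'}$ whose graphs have the same law for every $n$. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $M$ is nowhere algebraic and $N'\le N$;
\item[(b)] $M$ is a nowhere spherical hypersurface and $N'\le N$;
\item[(c)] $M$ is nowhere algebraic and $\rp$ is strictly decreasing near $0$.
\end{itemize}
Then there is a similarity $T:\R^N\to\R^{N'}$, of ratio $c$ say, such that
\[
T(M)=M',\qquad T_*\mu=\mu',\qquad \rp(t)=\rp'(ct)\ \text{ for almost every }t\in(0,{\rm diam}\,M).
\]
\end{theor}

No genericity is asked of the competitor $M'$. In cases (a) and (b), the true model is the only one of least ambient dimension. For example, the hard-disc graph of an ellipsoid with unequal axes, or of a torus of revolution, determines it among all closed surfaces in $\R^3$ satisfying Assumption~\ref{as:model}. The geometric content of Theorem~\ref{thm:ident} is the following statement, which is our main technical result.

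\begin{theor}\label{thm:rigid}
Let $f:M\to M'$ be a homeomorphism between manifolds in $\R^N$ and $\R^{N'}$ as in Assumption~\ref{as:model}.
\begin{itemize}
\item[(1)] Let $M$ be nowhere algebraic, or a nowhere spherical hypersurface. Let $N'\le N$ and $0<r<\min\{r_M,r_{M'}\}$. If $\|x-y\|=r$ implies $\|f(x)-f(y)\|=r$, then $f$ is the restriction of an isometry of $\R^N$.
\item[(2)] Let $M$ be nowhere algebraic. If $\|f(x)-f(y)\|$ depends only on $\|x-y\|$ whenever the latter is small, then $f$ is the restriction of a similarity.
\end{itemize}
\end{theor}

For the algorithm we need some quantitative regularity.

\begin{assumption}\label{as:alg}
$M$ is nowhere algebraic, the density of $\mu$ lies between two positive constants, and $\rp$ is Lipschitz on $[r_M,\infty)$. There are $r\in(0,r_M)$, a level $s$, and $c>0$ such that
\[
\frac{\rp(t)-s}{r-t}\ge c\qquad\text{for all }t\in[0,{\rm diam}\,M]\setminus\{r\}.
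\]
None of the sets $S_x:=\{y\in M:\|x-y\|=r\}$, $x\in M$, lies in a hyperplane.
\end{assumption}

The last condition is again generic. A step function with its jump in $(0,r_M)$ satisfies the conditions on $\rp$ for any $s$ strictly between its two values. Every link allowed in \cite{HJM24} satisfies them with $s=\rp(r)$.

\begin{theor}\label{thm:alg}
There is a deterministic algorithm, running in polynomial time for fixed $N$, which takes $G=G(n,M,\mu,\rp)$ and the numbers $d,N,s$, and returns points $Z_1,\dots,Z_n\in\R^N$. Under Assumptions~\ref{as:model} and~\ref{as:alg}, with probability $1-o(1)$ there is a similarity $T$ of ratio $1/r$ such that
\[
\max_v\|Z_v-T(X_v)\|\le n^{-1/(22d)}.
\]
For the hard-disc link, a variant of the algorithm has error at most $C(M,\mu,r)\,n^{-1/d}\log^2n$.
\end{theor}

Up to logarithms, the hard-disc error is the spacing of the sample. The constant $C$, and the rate at which the failure probability vanishes, come from compactness arguments and are not explicit.

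\begin{remark}[On the hypotheses]
Appendix~\ref{sec:examples} shows that Theorem~\ref{thm:ident} fails in each of three situations: for step links if $N'$ is unrestricted, for some algebraic manifolds of higher codimension, and for some hypersurfaces with a spherical piece.
\end{remark}

\subsection{Related Work}
The works that followed \cite{HJM24} mostly let the link depend on the \emph{geodesic} distance \cite{HJM25,FMR25,HJM26}. They need a link that is bi-Lipschitz near $0$. Fefferman, Marty and Ren \cite{FMR25} handle an unknown link by building rulers from geodesic midpoints, and \cite{HJM26} improves the error. These methods rely on the metric being a path metric, and they do not see the embedding. Hard-disc graphs have been used to recover positions in flat domains and spheres \cite{ACPV21,DDHM22}, and to recover the intrinsic geometry of a manifold when $r\to0$ \cite{DGM26}. We know of no earlier result that recovers an unknown embedded manifold from an unknown link or from a step link.

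Part (2) of Theorem~\ref{thm:rigid} is a uniqueness theorem for ordinal embedding. Such theorems were known for open subsets of Euclidean space \cite{KvL14,AC17} and of the sphere \cite{CAC26}.

Part (1) is modelled on the theorem of Beckman and Quarles \cite{BQ53}, that a self-map of $\R^N$, $N\ge2$, preserving one distance is an isometry. Mainkar and Schmidt \cite{MS19} study the intrinsic Riemannian version. The classical proof uses regular simplices on $N+1$ vertices, and $M$ contains none of side $r$. The theory of generic frameworks \cite{GHT10} does not apply directly either, because all our bars have the same length. The closest analogue is the rigidity of CR embeddings into spheres \cite{EHZ04}, which assumes small codimension.

Our use of K\"ahler differentials and Lie derivatives in Section~\ref{sec:trans} follows the method of Ax \cite{Ax71}. The sets $S_x$ play the role of the Segre varieties in Webster's work \cite{Web77}.

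\subsection{Proof Sketch of Theorem~\ref{thm:rigid}}
Suppose $f$ preserves the distance $r$. The two kernels
\[
K(x,y)=r^2-\|x-y\|^2,\qquad K_f(x,y)=r^2-\|f(x)-f(y)\|^2
\]
vanish on the same hypersurface $\Sigma\subset M\times M$. We want to show that they are equal.

\smallskip\noindent\textit{There is room for only one relation.}
Both kernels are polynomial relations between the tuples $(x,f(x))$ and $(y,f(y))$. We show that, for arbitrary smooth tuples $a(x)$ and $b(y)$, restricting to $\Sigma$ lowers the transcendence degree by at most one. This is where $d\ge2$ is essential. Hence $K$ and $K_f$ have a common algebraic component, although neither $M$ nor $f$ is algebraic.

\smallskip\noindent\textit{Spheres do not split.}
Next we show that the equation of a generic sphere of radius $r$ stays irreducible after adjoining the coordinates of $f$. Two components would meet at a singular point, and singular points occur only on normal lines. Only surfaces in $\R^3$ need more work. It follows that $K_f(x,y)=\lambda(x)\lambda'(y)K(x,y)$ on some open set.

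\smallskip\noindent\textit{Propagation.}
This identity spreads over $M\times M$ in steps of length $r$. On the diagonal both kernels equal $r^2$, so the factor is $1$.

\subsection{Structure of the paper}
Section~\ref{sec:def} fixes notation and reduces Theorem~\ref{thm:ident} to Theorem~\ref{thm:rigid}. Sections~\ref{sec:trans}, \ref{sec:irr} and~\ref{sec:rigid} carry out the three steps above. Section~\ref{sec:stab} proves a stability estimate, and Section~\ref{sec:alg} gives the algorithm. The appendices treat genericity and the counterexamples.

\section{Definitions and Basic Tools}\label{sec:def}

\subsection{Notations}
Fix $r\in(0,r_M)$ and put
\[
\Sigma:=\{(x,y)\in M\times M:\|x-y\|=r\},\qquad S_x:=\{y:(x,y)\in\Sigma\},\qquad S(U):=\bigcup_{x\in U}S_x.
\]
The letters $c,C$ denote positive constants that depend on the model and on $r$. For complex vectors, $x\cdot y$ is the bilinear dot product and $\|x\|^2$ means $x\cdot x$.

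We use the classical lift $\sigma(x):=(1,x,\|x\|^2)$. It takes values in the smooth quadric
\[
Q:=\{[z_0:z:z_\infty]:z_0z_\infty=z\cdot z\}\subset\mathbb P^{N+1}.
\]
We have $K(x,y)=B(\sigma(x),\sigma(y))$ for the nondegenerate symmetric form
\[
B\big((z_0,z,z_\infty),(w_0,w,w_\infty)\big):=r^2z_0w_0-z_0w_\infty-z_\infty w_0+2\,z\cdot w.
\]
If $M$ is nowhere spherical, and in particular if it is nowhere algebraic, then $\sigma(U)$ spans $\R^{N+2}$ for every piece $U$.

\begin{lemma}\label{lem:local}
Let $x,z\in M$, and let $P_x$ be the orthogonal projection to $T_xM$.
\begin{itemize}
\item[(i)] $\Sigma$ is a smooth hypersurface, and its two projections to $M$ are submersions. The map $y\mapsto P_x(y-x)/\|P_x(y-x)\|$ is a diffeomorphism from $S_x$ onto the unit sphere of $T_xM$.
\item[(ii)] If $\|x-z\|\le r$, then $S_x\cap S_z\ne\varnothing$.
\item[(iii)] For $t\le r_M$, the subsets of $M$ cut out by the balls of radius $t$ about $x$ and $z$ differ by volume at most $C\|x-z\|$. With $\delta=\min\{\|x-z\|,r\}$, the set of $y\in M$ with $\|y-x\|\le r-\delta/8$ and $\|y-z\|\ge r+\delta/8$ has volume at least $c\delta$.
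\end{itemize}
\end{lemma}

\begin{proof}
Within distance $5r_M$ of $x$, the manifold is a graph over $T_xM$ of slope at most $1/10$, by standard estimates for the reach \cite{Fed59}. Over each ray of $T_xM$, the distance from $x$ grows at a speed between $1/2$ and $2$. This gives (i) and the first part of (iii). For the rest, use
\[
\|y-z\|^2-\|y-x\|^2=\|z-x\|^2-2\langle y-x,z-x\rangle .
\]
If $0<\|x-z\|\le r$, this has opposite signs at the two points of $S_x$ in the directions $\pm P_x(z-x)$. Since $S_x$ is connected, (ii) follows. If $\|x-z\|\le3r$, then $\|y-z\|\ge\|y-x\|+\delta/2$ over a cone of fixed aperture about $-P_x(z-x)$. Taking $r-\delta/4\le\|y-x\|\le r-\delta/8$ gives (iii). The case $\|x-z\|>3r$ is trivial.
\end{proof}

\subsection{Automatic smoothness}
For a smooth weight $\chi$ on $\Sigma$, consider the Radon transform
\[
u\longmapsto\int_{S_x}\chi(x,y)u(y)\,dy .
\]
It preserves continuity. Lemma~\ref{lem:local}(i) says that $\Sigma$ has nonvanishing rotational curvature, so the transform maps the Sobolev space $H^\alpha(M)$ to $H^{\alpha+(d-1)/2}(M)$ \cite[Ch.~6]{Sog93}. We also use that $H^\alpha\cap L^\infty$, $\alpha\ge0$, is stable under composition with smooth functions \cite[\S2.8]{BCD11}.

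\begin{lemma}\label{lem:smooth}
Let $M'\subseteq\R^{N'}$ be a smooth submanifold, possibly all of $\R^{N'}$. Let $f:M\to M'$ be continuous, with $\|f(x)-f(y)\|=r'$ on $\Sigma$. Suppose that, for each $x$, no nonzero vector of $T_{f(x)}M'$ is orthogonal to all $f(y)-f(x)$, $y\in S_x$. Then $f$ is smooth.

In particular, a homeomorphism $f:M\to M'$ with $\|f(x)-f(y)\|=r'<r_{M'}$ on $\Sigma$ is a diffeomorphism, and it maps $\Sigma$ onto the corresponding hypersurface for $M'$.
\end{lemma}

\begin{proof}
The point $f(x)$ is a nondegenerate minimum on $M'$ of the quartic polynomial
\[
z\longmapsto\int_{S_x}\big(\|z-f(y)\|^2-r'^2\big)^2\,dy .
\]
Its coefficients are Radon transforms of polynomials in $f$. By the implicit function theorem and the continuity of $f$, the map $f$ is locally a smooth function of these coefficients. Thus $f\in H^\alpha$ implies $f\in H^{\alpha+(d-1)/2}$, and $f$ is smooth.

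In the second statement, $f$ maps the $(d-1)$-sphere $S_x$ injectively into the $(d-1)$-sphere $S'_{f(x)}$, and hence onto it. So the first statement applies to $f$ and to $f^{-1}$.
\end{proof}

\subsection{From graph laws to maps}

\begin{proof}[Proof of Theorem~\ref{thm:ident}, given Theorem~\ref{thm:rigid}]
By the uniqueness theorem for graphons \cite{BCL10,Jan13}, equality of the laws gives a coupling $\pi$ of $\mu$ and $\mu'$ such that $\rp(\|x-y\|)=\rp'(\|x'-y'\|)$ for $\pi\otimes\pi$-almost all $(x,x'),(y,y')$. Taking essential suprema, $\rp(0+)=\rp'(0+)$. For $s$ slightly below this value, the numbers $r=\sup\{t:\rp(t)>s\}$ and $r'=\sup\{t:\rp'(t)>s\}$ lie in $(0,r_M)$ and $(0,r_{M'})$.

Let $\Gamma\subset M\times M'$ be the support of $\pi$. It projects onto both factors. For two points of $\Gamma$, the numbers $\|x-y\|-r$ and $\|x'-y'\|-r'$ cannot have strictly opposite signs.

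Suppose $(x,x'),(x,z')\in\Gamma$ with $x'\ne z'$. By Lemma~\ref{lem:local}(iii), the set of $y'$ with $\|y'-x'\|<r'<\|y'-z'\|$ has positive measure. Every partner $y$ of such a point lies in the null set $S_x$, a contradiction. The same holds with the models exchanged. So the compact set $\Gamma$ is the graph of a homeomorphism $f$, and $f_*\mu=\mu'$.

Each pair in $\Sigma$ is a limit of closer pairs and of farther pairs, so $\|f(x)-f(y)\|=r'$ on $\Sigma$. In cases (a) and (b), rescale $M'$ and apply Theorem~\ref{thm:rigid}(1). In case (c), every small $r$ arises from the level $s=\rp(r)$, with the same $f$, and Theorem~\ref{thm:rigid}(2) applies. Finally, the monotone functions $\rp(t)$ and $\rp'(ct)$ agree on a dense subset of $(0,{\rm diam}\,M)$, and hence almost everywhere.
\end{proof}

\section{Algebraic relations across a fixed distance}\label{sec:trans}

The goal of this section is Theorem~\ref{thm:trans}. All Zariski closures are taken over $\C$.

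\begin{definition}
Let $a,b$ be smooth maps from $M$ to Euclidean spaces. A \emph{patch} for $(a,b)$ is a nonempty connected open set $\Sigma_0\subset\Sigma$ such that the images of all its nonempty open subsets under $(x,y)\mapsto(a(x),b(y))$ have the same Zariski closure $\cZ$. We write $U,V\subset M$ for the two projections of $\Sigma_0$, and $\hX,\hY$ for the Zariski closures of $a(U)$ and $b(V)$.
\end{definition}

By Noetherianity, every nonempty open subset of $\Sigma$ contains a patch. The varieties $\cZ,\hX,\hY$ are irreducible, they do not change when the patch shrinks, and $\cZ$ dominates $\hX$ and $\hY$. From now on, a \emph{generic} point of a variety is one outside a suitable proper subvariety. The point $b(y)$ is generic in $\hY$ for a dense open set of $y\in V$. Conversely, a constructible property that holds on a piece of $V$ holds generically on $\hY$.

\begin{theor}\label{thm:trans}
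For every patch, $\dim\cZ\ge\dim\hX+\dim\hY-1$.
\end{theor}

\begin{proof}
\step{Step 1. Passing to power series.}
Let $E$ be the space of functions on $\Sigma_0$ given by real polynomials of degree at most $D$ in $(a,b)$. No nonzero element of $E$ vanishes on an open set. Let $E_k(z)$ consist of the elements whose $k$-jet at $z$ vanishes. In any given open set, choose $k$ and $z$ to minimize $\dim E_k(z)$. Near $z$ we then have $E_k=E_{k+1}$, and these spaces form a smooth subbundle of the trivial bundle with fibre $E$. Differentiating the equations that define $E_k$, and using $E_k=E_{k+1}$, we see that derivatives of sections are sections. So the subbundle is constant. Its elements vanish on an open set, and therefore it is zero.

By Baire's theorem, applied over all $D$, there is a point $(x_0,y_0)\in\Sigma_0$ at which a polynomial in $(a,b)$ has zero Taylor series only if it vanishes on $\Sigma_0$. Let $L$ be the fraction field of the ring of real formal power series on $\Sigma$ at this point. Choose coordinates $s=(s_1,\dots,s_d)$ at $x_0$ and $t=(t_1,\dots,t_d)$ at $y_0$. Let $F_1,F_2\subset L$ be the fraction fields of $\R[[s]]$ and $\R[[t]]$. The dimensions of $\hX,\hY,\cZ$ are the transcendence degrees of $\R(a)\subset F_1$, $\R(b)\subset F_2$ and $\R(a,b)\subset L$.

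\step{Step 2. K\"ahler differentials.}
Let $\Omega=\Omega_{L/\R}$ be the module of K\"ahler differentials of the abstract field $L$. Elements of $L$ are algebraically independent if and only if their differentials are linearly independent in $\Omega$. Let $P_i$ be the $L$-span of $dF_i$. It suffices to show that $\dim_L(P_1\cap P_2)\le1$.

Let ${\rm ev}$ be the natural map from $\Omega$ onto the $(2d-1)$-dimensional space of ordinary $1$-forms on $\Sigma$ with coefficients in $L$. The spaces ${\rm ev}(P_1)$ and ${\rm ev}(P_2)$ have dimension $d$ and span that space, so they meet in a line. It therefore suffices to show that
\[
W:=P_1\cap P_2\cap\ker{\rm ev}
\]
is zero.

\step{Step 3. $W$ is defined over $F_2$.}
A formal vector field $\xi$ on $\Sigma$ acts on $\Omega$ by $\mathcal L_\xi(g\,dh)=\xi(g)\,dh+g\,d(\xi h)$. Under ${\rm ev}$ this becomes the usual Lie derivative, so it preserves $\ker{\rm ev}$.

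Let $\omega=\sum_ig_i\,dh_i\in\ker{\rm ev}$, with $g_i\in L$ and $h_i\in F_1$. Writing $\partial_j=\partial/\partial s_j$ on $F_1$, we have $\sum_ig_i\partial_jh_i=0$ for every $j$. Since $\xi h_i=\sum_j\xi(s_j)\partial_jh_i$,
\[
\mathcal L_\xi\omega=\sum_i\xi(g_i)\,dh_i+\sum_{i,j}g_i\,\xi(s_j)\,d(\partial_jh_i)+\sum_j\Big(\sum_ig_i\partial_jh_i\Big)d(\xi s_j).
\]
The last sum vanishes, so $\mathcal L_\xi\omega\in P_1$. The same holds for $P_2$. Hence $W$ is stable under every $\mathcal L_\xi$.

We may take $(t,s_1,\dots,s_{d-1})$ as coordinates on $\Sigma$. Let $\xi_1,\dots,\xi_{d-1}$ be the last $d-1$ coordinate fields. Their common field of constants is $F_2$, as one sees by embedding $L$ in $F_2((s_1))\cdots((s_{d-1}))$. The differentials of a transcendence basis of $F_2$ form a basis of $P_2$, and in this basis $\mathcal L_{\xi_j}$ simply differentiates coefficients. Take a nonzero element of $W$ with minimal support, and scale one coefficient to $1$. By minimality, every $\mathcal L_{\xi_j}$ kills it, so its coefficients lie in $F_2$. Such elements span $W$.

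\step{Step 4. Paths of length two.}
Let $L_2$ be the fraction field of formal power series, at $(x_0,y_0,x_0)$, on the manifold
\[
\{(x,y,x'):(x,y)\in\Sigma,\ (x',y)\in\Sigma\}.
\]
The two projections to $\Sigma$ give embeddings $i,i':L\to L_2$ that agree on $F_2$. They induce injections of $\Omega$ into $\Omega_{L_2/\R}$. By Step 3, $iW$ and $i'W$ have the same $L_2$-span. This span lies in both $L_2\,d(iF_1)$ and $L_2\,d(i'F_1)$. It remains to show that these two spaces meet only in $0$.

By Lemma~\ref{lem:local}(i), and because $d\ge2$, the form $d_yK(x,y)\wedge d_yK(x',y)$ has a nonzero derivative as $x'$ leaves $x$ along $S_y$. So its Taylor series is nonzero. Consequently the ordinary differentials of the $2d$ coordinates $s,s'$ of $x,x'$ are linearly independent over $L_2$. By the chain rule, the kernel of $\R[[s,s']]\to L_2$ is closed under partial derivatives. It contains no unit, so it is zero. Hence $iF_1$ and $i'F_1$ are algebraically independent over $\R$, which is what we needed.
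\end{proof}

\section{Irreducibility of sphere sections}\label{sec:irr}

In this section we fix a patch for the identity maps, and write $\cX,\cY\subseteq\C^N$ for the Zariski closures of $U$ and $V$. We assume that $\cY=\C^N$ or that $N=d+1$.

If $\cY$ is a hypersurface, we shrink the patch so that $V$ lies in the smooth locus of $\cY$ and has a unit normal field $\nn$. For $|t|\le2r$, the map $y\mapsto y+t\nn(y)$ is an analytic immersion of $V$. The Zariski closure $\cY_t$ of its image is an irreducible hypersurface. Let $\nu(\cX,\cY)\in\{0,1,2\}$ be the number of signs for which $\cX=\cY_{\pm r}$. Put $\nu(\cX,\cY)=0$ if $\cY=\C^N$.

Let $\bX\subseteq Q$ be the closure of $\sigma(\cX)$. A \emph{cover} of $\cX$ is a smooth irreducible projective variety $\tX$ with a surjective morphism $\pi:\tX\to\bX$. Its fibres may have positive dimension. For generic $y\in\cY$, the equation $B(\pi(\cdot),\sigma(y))=0$ defines a divisor $H_y$ on $\tX$. This is the pullback of the sphere of radius $r$ about $y$.

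\begin{lemma}\label{lem:irr}
For generic $y\in V$, the divisor $H_y$ is connected. It is smooth if $\cY=\C^N$, and otherwise its singular points lie over the two points $y\pm r\nn(y)$. Unless $d=2$ and $\nu(\cX,\cY)>0$, the divisor $H_y$ is reduced and irreducible for generic $y\in\cY$.
\end{lemma}

When $\cY=\C^N$, the proof uses only that $\cX$ is irreducible of dimension at least two.

\begin{proof}
If a morphism from an irreducible projective variety to projective space has an image of dimension at least two, then the preimage of every hyperplane is connected \cite[Thm.~3.3.3]{Laz04}. This gives the first claim.

Apply generic smoothness to the hypersurface $\{B(\pi(\tilde x),\sigma(y))=0\}$ in $\tX\times\cY$. For generic $y$, it shows that the derivative of the equation along $\cY$ also vanishes at each singular point $\tilde x$ of $H_y$. Write $\pi(\tilde x)=[z_0:z:z_\infty]$. Then $z-z_0y$ is normal to $\cY$ at $y$, and
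\[
z_\infty-2z\cdot y+z_0\|y\|^2=r^2z_0 .
\]
Multiplying by $z_0$ gives $\|z-z_0y\|^2=r^2z_0^2$. If $\cY=\C^N$, then $z=z_0y$, so $z_0$, $z$ and $z_\infty$ all vanish, which is absurd. Otherwise $z-z_0y=\pm rz_0\nn(y)$, and $z_0\ne0$ for the same reason. This proves the second claim.

A connected divisor on a smooth variety that is reducible or nonreduced is singular along a set of codimension at most two in that variety. The fibre of $\pi$ over a generic point of $\cY_{\pm r}$ has codimension $d$ if $\cX=\cY_{\pm r}$. Otherwise it is empty or has codimension at least $d+1$. This proves the last claim.
\end{proof}

\subsection{Parallel surfaces}
The rest of this section treats the remaining case $d=2$, $N=3$. It is not needed for nowhere algebraic manifolds.

Every surface in the smooth quadric threefold $Q$ is the complete intersection of $Q$ with a hypersurface \cite[Ex.~II.6.5]{Har77}. So when $\cX$ is a surface, $\delta:=\deg\bX$ is even, and $\delta\ge4$ if $M$ is nowhere spherical.

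\begin{lemma}\label{lem:surf}
Let $\cX,\cY$ be surfaces, let $\pi$ be generically finite of degree $k$, and let $y$ be generic.
\begin{itemize}
\item[(a)] $H_y$ is reduced, and all its components map onto the same irreducible curve of degree $\delta$. If $k=1$, then $H_y$ is irreducible.
\item[(b)] Suppose $\nu(\cX,\cY)\le1$ and $H_y$ is reducible. Then $\delta\le4$, and each component $\Delta$ that maps birationally onto its image satisfies $\Delta^2\le2$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $y\in V$ generic. Singular points of $H_y$ lie only over those points $y\pm r\nn(y)$ for which $\cX=\cY_{\pm r}$. Such a point is generic in $\cX$, so $\cX$ is smooth there, and $\pi$ is a $k$-sheeted covering nearby. Parametrize $\cX$ near this point by $w\mapsto w\pm r\nn(w)$. The squared distance from $y$ has Hessian $2(I\pm r\,d\nn)$ at $w=y$, which is positive definite because $r<r_M$. So each singular point is a node, and the two branches of its image are complex conjugates. In particular, $H_y$ is reduced.

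{\bf (a)} The map $\pi$ contracts finitely many curves. A generic $H_y$ misses them. Indeed, by the computation in Lemma~\ref{lem:irr}, a point of $\bX$ lying on all the spheres would equal $y\pm r\nn(y)$ for all $y\in V$.

Now let $\pi$ be a resolution of singularities of $\bX$. The curve $\pi(H_y)$ contains a real arc of $S_y$, so one of its components is invariant under conjugation. At each node this component contains both branches or neither. Its lift therefore meets no other component of $H_y$, and by connectedness it is all of $H_y$. Thus the hyperplane section of $\bX$ is irreducible, of degree $H_y^2=\delta$. For general $\pi$, every component of $H_y$ maps onto this curve, and the degrees add up to $k$ because $H_y^2=k\delta$.

{\bf (b)} Write $H_y=\Delta+R$, where $\Delta$ is a component of degree $k_1$ over its image, and $k_2:=k-k_1\ge1$. Then $\Delta\cdot H_y=k_1\delta$. The Hodge index theorem gives $\Delta^2\le k_1^2\delta/k$, and so $\Delta\cdot R\ge k_1k_2\delta/k$.

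On the other hand, $\Delta$ and $R$ meet transversally, and only over a single node. Each of its two branches has $k_1$ lifts in $\Delta$ and $k_2$ lifts in $R$. Hence $\Delta\cdot R\le2\min\{k_1,k_2\}$. It follows that $\delta\le2k/\max\{k_1,k_2\}\le4$. If $k_1=1$, then $\Delta^2\le\delta/k\le2$.
\end{proof}

\begin{lemma}\label{lem:parallel}
\begin{itemize}
\item[(a)] For every patch, $\nu(\cX,\cY)\le1$ or $\nu(\cY,\cX)\le1$.
\item[(b)] If $M$ is nowhere spherical, then there is a patch of one of two kinds. Either $\nu(\cX,\cY)=\nu(\cY,\cX)=0$, or $\cX=\cY$ is a surface with $\nu(\cX,\cY)=1$ and $\delta>4$.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf (a)} We may assume that $\cX$ and $\cY$ are surfaces. Let $\Lambda$ be the Zariski closure of $\{(y,\nn(y)):y\in V\}$. Put $\phi_t(y,\nn)=(y+t\nn,\nn)$ and $\iota(y,\nn)=(y,-\nn)$. Parallel surfaces have the same normals, so the unit normal variety of $\cY_t$ is $\phi_t\Lambda\cup\iota\phi_t\Lambda$.

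We cannot have $\phi_u\Lambda=\Lambda$ with $u\ne0$, for then $\cY$ would contain its normal lines. So there is at most one number $\gamma$ with $\iota\Lambda=\phi_\gamma\Lambda$. Since $\iota\phi_t=\phi_{-t}\iota$, for $t\ne t'$ we get
\begin{equation}\label{eq:gamma}
\cY_t=\cY_{t'}\iff t+t'=\gamma .
\end{equation}
If $\cX=\cY_r$, then $\cX_r,\cX_{-r}$ are $\cY_0,\cY_{2r}$ in some order. So being parallel at distance $r$ is a symmetric relation. Moreover $\nu(\cX,\cY)=2$ means $\gamma=0$, while $\nu(\cY,\cX)=2$ means $\gamma=2r$, and $\cX=\cY$ means $\gamma=r$. These cases exclude each other.

{\bf (b)} By Lemma~\ref{lem:local}(ii), $M$ contains equilateral triangles of side $r$. At each vertex, the curves $S_x$ about the other two vertices cross transversally. So each vertex is an open map on the space of triangles. Hence there is a triangle in which each vertex has a neighborhood whose pieces all have the same Zariski closure.

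These three closures cannot be distinct and pairwise parallel at distance $r$. If they were, they would be $\cY_0,\cY_r,\cY_{-r}$ with $\cY_{-r}=\cY_{2r}$, and \eqref{eq:gamma} would give $\cY_0=\cY_r$. So near some side of the triangle there is a patch of the first kind, or one with $\cX=\cY=\cY_r$. It remains to exclude $\delta=4$ in the latter case.

Suppose $\delta=4$. Then $\bX$ is the base of a pencil of quadrics containing $Q$. For generic $y\in V$, the sphere with diameter $[y,y+r\nn(y)]$ is tangent to $\cX$ at both endpoints. Let $q_1,q_2$ be the lifts of the endpoints, and let $\ell$ be the linear form defining this sphere. Tangency means that $\ell=P_1(q_1,\cdot)=P_2(q_2,\cdot)$ for two bilinear forms $P_1,P_2$ of the pencil. Both vanish at $(q_1,q_2)$, and the form of $Q$ does not. So $P_2=\beta P_1$ for a scalar $\beta$, and $q_1-\beta q_2\in\ker P_1$. Thus $P_1$ is singular, and $\ell$ vanishes on its kernel.

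The pencil has finitely many singular members. So on a smaller piece, $\ell$ kills a fixed nonzero vector $(z_0,z,z_\infty)$, which we may take to be real. The center $m=y+\frac r2\nn(y)$ then satisfies
\[
z_0\big(r^2/4-\|m\|^2\big)+2z\cdot m-z_\infty=0 .
\]
The centers therefore sweep out part of a sphere or a plane, and so does the parallel piece of $M$. This is a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:rigid}}\label{sec:rigid}

In this section, $M$ is nowhere algebraic or a nowhere spherical hypersurface.

\subsection{Propagation}

\begin{lemma}\label{lem:span}
Let $U$ be a piece, and let $b:M\to\R^{N+2}$ be smooth. If $B(\sigma(x),b(y))=0$ for all $x\in U$ and $y\in S_x$, then $b(y)\in\R\,\sigma(y)$ for all $y\in S(U)$.
\end{lemma}

\begin{proof}
By continuity, it suffices to treat generic $y$ in a patch for the maps $x$ and $(y,b(y))$. Let $\tX$ be a resolution of $\bX$. By Lemmas~\ref{lem:irr} and~\ref{lem:surf}(a), $H_y$ is reduced and irreducible. By Theorem~\ref{thm:trans}, the fibre of $\cZ$ over $(y,b(y))$ gives a hypersurface of $\tX$. It lies in $H_y$, so it equals $H_y$, and $B(\cdot,b(y))$ vanishes on it. Hence $B(\cdot,b(y))/B(\cdot,\sigma(y))$ has no poles on $\tX$ and is constant. Since $\bX$ spans $\mathbb P^{N+1}$, the lemma follows.
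\end{proof}

Now let $f:M\to\R^N$ be smooth, with $K_f=0$ on $\Sigma$. Take a patch for $a=b=({\rm id},f)$ on which $dK_f\ne0$. Let $\cX,\cY,\cX',\cY'$ be the Zariski closures of $U,V,f(U),f(V)$. Choose a smooth projective variety $\tX$, birational to $\hX$, on which both projections extend to morphisms. It is then a cover of both $\cX$ and $\cX'$. A generic point $\hat y=(y,y')\in\hY$ gives two divisors $H_y$ and $H'_{y'}$ on $\tX$. Both $K$ and $K_f$ vanish on $\cZ$, which is a hypersurface of $\hX\times\hY$ by Theorem~\ref{thm:trans}. Therefore
\begin{equation}\label{eq:common}
H_y\text{ and }H'_{y'}\text{ have a common component.}
\end{equation}

\begin{lemma}\label{lem:prop}
If $H_y$ and $H'_{y'}$ are reduced and irreducible for generic $\hat y$, then $f$ is the restriction of an isometry.
\end{lemma}

\begin{proof}
By \eqref{eq:common}, the two divisors are equal. So for generic $y,y_1\in V$, the rational function
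\[
\frac{K_f(\cdot,y)\,K(\cdot,y_1)}{K(\cdot,y)\,K_f(\cdot,y_1)}
\]
has no zeros or poles on $\tX$, and is constant. Hence $K_f(x,y)=\lambda(x)\lambda'(y)K(x,y)$ on a product of pieces $U_1\times V_1$, where $\lambda$ and $\lambda'$ do not vanish. Choose points of $V_1$ whose lifts form a basis. We find that $\lambda(x)\sigma(x)$ is a fixed linear function of $\sigma(f(x))$ on $U_1$. This linear map is onto, and so it is invertible. Thus, for some invertible matrix $A$, the piece $U_1$ lies in
\[
E(A):=\{x\in M:\sigma(f(x))\in\R\,A\sigma(x)\}.
\]

Let $A^*$ be the adjoint of $A$ with respect to $B$. If a piece $U$ lies in $E(A)$, then Lemma~\ref{lem:span}, with $b=A^*\sigma\circ f$, shows that the piece $S(U)$ lies in $E((A^*)^{-1})$. In turn, $S(S(U))\subseteq E(A)$. By Lemma~\ref{lem:local}(ii), $S(S(U))$ contains the $r$-neighborhood of $U$. Since $M$ is connected, $E(A)=E((A^*)^{-1})=M$.

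Every $\sigma(x)$ is therefore an eigenvector of $A^*A$. One eigenspace contains the lift of a piece, so $A^*A$ is a scalar $\beta$. Write $\sigma(f(x))=h(x)A\sigma(x)$ with $h$ continuous. Then $K_f(x,y)=\beta h(x)h(y)K(x,y)$ on $M\times M$. The diagonal gives $\beta h^2=1$. So $h$ is constant, and $K_f=K$.
\end{proof}

\subsection{Nowhere algebraic manifolds}
By Lemma~\ref{lem:smooth}, the next proposition contains the first case of Theorem~\ref{thm:rigid}(1), where we regard $\R^{N'}$ as a subspace of $\R^N$. It does not assume that $f$ is injective, and the algorithm will use this.

\begin{proposition}\label{prop:BQ}
Let $M$ be nowhere algebraic and let $f:M\to\R^N$ be smooth. Suppose that $K_f=0$ on $\Sigma$ and that $dK_f\ne0$ at some point of $\Sigma$. Then $f$ is the restriction of an isometry.
\end{proposition}

\begin{proof}
Here $\cX=\cY=\C^N$, so $H_y$ is reduced and irreducible by Lemma~\ref{lem:irr}. By \eqref{eq:common}, it is one of the finitely many components of $H'_{y'}$. Its image is a whole sphere, which determines $y$. So on a dense open subset of $\hY$, the coordinate $y'$ determines $y$ up to finitely many choices. Hence $\dim\cY'=\dim\hY\ge N$, and $\cY'=\C^N$. By symmetry, $\cX'=\C^N$. Now Lemma~\ref{lem:irr} applies to $H'_{y'}$ as well, and Lemma~\ref{lem:prop} finishes the proof.
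\end{proof}

\subsection{Hypersurfaces}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}(1) for hypersurfaces]
By Lemma~\ref{lem:smooth}, $f$ is a diffeomorphism onto a hypersurface $M'$, and it carries our patch to a patch of $M'$. If $d\ge3$, then Lemma~\ref{lem:irr} applies to both divisors, and Lemma~\ref{lem:prop} concludes. Let $d=2$, and choose the patch inside the one given by Lemma~\ref{lem:parallel}(b).

\step{Step 1. The projections of $\hX$ and $\hY$ are generically finite.}
At a generic point $(\hat x,\hat y)$ coming from the patch, $\hX\times\hY$ is smooth and $dK,dK_f\ne0$. So $\{K=0\}=\cZ=\{K_f=0\}$ nearby. Let $(y,y'_1)\in\hY$ be close to $\hat y=(y,y')$. Then $\|f(x_1)-y_1'\|^2=r^2$ for all $x_1\in S_y$ near $x$. Among the points $f(x_1)$ there are three that are not collinear, and this leaves at most two choices of $y_1'$. So $\hY\to\cY$ is generically finite. The other three projections are handled in the same way.

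In particular, if $\cX$ or $\cY$ is $\C^3$, then so is $\cX'$ or $\cY'$, and Lemma~\ref{lem:irr} again applies to both divisors. So assume that all these varieties are surfaces.

\step{Step 2. Both divisors are irreducible.}
Both are reduced by Lemma~\ref{lem:surf}(a). By the choice of patch and Lemmas~\ref{lem:irr} and~\ref{lem:surf}(b), $H_y$ is irreducible. The same holds with $x$ and $y$ exchanged. Making this exchange if necessary, we may assume $\nu(\cX',\cY')\le1$, by Lemma~\ref{lem:parallel}(a) for $M'$. Now $\Delta:=H_y$ is a component of $H'_{y'}$ with $\Delta^2\ge\deg\bX\ge4$. By Lemma~\ref{lem:surf}(b) for $M'$, it suffices to show that the projection to $\cX'$ is generically injective on $\Delta$.

For generic $(\hat x,\hat y)\in\cZ$, with $\hat x=(x,x')$, three things hold. The fibre of $\cZ$ over $\hat x$ is an irreducible curve in $\hY$. Its image in $Q$ has degree at least $4$, by Lemma~\ref{lem:surf}(a). And it lies in the curve $\{\|x'-y'\|^2=r^2\}\subset\hY$, which is smooth at $\hat y$.

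So if $(x_1,x')$ and $(x_2,x')$ are two such points for the same $\hat y$, their fibres coincide. The common image in $Q$ lies in both hyperplanes $B(\sigma(x_i),\cdot)=0$. Two distinct hyperplanes cut $Q$ in a conic, so $x_1=x_2$. Thus $H'_{y'}$ is irreducible, and Lemma~\ref{lem:prop} applies.
\end{proof}

\subsection{All small distances}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}(2)]
Put $D=\|x-y\|^2$ and $D'=\|f(x)-f(y)\|^2$. Then $D'=\varphi(D)$ for $D<r_0^2$, where $r_0<r_M$ is small. By Lemma~\ref{lem:smooth}, $f$ is smooth. So $\varphi$ is smooth on $(0,r_0^2)$.

Given a subinterval $I$, choose pieces $U,V$ with $D(U\times V)\subset I$, so small that the Zariski closures $\hX,\hY$ of the graph of $f$ over them do not change on smaller pieces. For each value $r^2$ of $D$ on $U\times V$, Theorem~\ref{thm:trans} gives a hypersurface of $\hX\times\hY$ on which $(D,D')$ is constant, with $D=r^2$. A dominant map to $\C^2$ has only finitely many fibres of codimension one. So $(D,D')$ maps $\hX\times\hY$ into an algebraic curve.

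Near a generic point coming from $U\times V$, the function $\varphi$ is thus analytic, and $D'=\varphi(D)$ holds on $\hX\times\hY$. The projections of $\hX$ and $\hY$ to $\C^N$ have local sections there. So $\varphi(\|x-y\|^2)$ is a kernel of rank at most $N'+2$ on a product of open subsets of $\C^N$. The derivatives of $\psi(z)=\varphi(\|z\|^2)$ therefore span a space of dimension at most $N'+2$, and $\psi$ is an exponential polynomial. It is rotation invariant, so its finite set of frequencies is $\{0\}$. Hence $\varphi^{(N'+2)}=0$ on part of $I$. As $I$ was arbitrary, $\varphi$ is a polynomial on $(0,r_0^2)$, and $\varphi(0)=0$.

For points $x_i$ in a small piece, and weights with $\sum_ic_i=0$,
\[
\sum_{i,j}c_ic_j\,\varphi(\|x_i-x_j\|^2)=-2\Big\|\sum_ic_if(x_i)\Big\|^2\le0 .
\]
Evaluations at points of a piece span the dual of the space of polynomials of any given degree. So the left side is nonpositive for all $x_i\in\R^N$. Two points give $\varphi\ge0$. The points $-z,0,z$ with weights $1,-2,1$ give $\varphi(4t)\le4\varphi(t)$ for all $t\ge0$. Hence $\varphi$ is linear, and $f$ is a similarity on each small piece. These similarities agree on overlaps, because every piece spans $\R^N$ affinely.
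\end{proof}

\section{Stability}\label{sec:stab}

From now on Assumption~\ref{as:alg} holds, and we rescale so that $r=1$. The goal of this section is the following estimate.

\begin{proposition}\label{prop:stab}
There are $c_0,C>0$ with the following property. Let $g:M\to\R^N$ be a Borel map that is uniformly within $c_0$ of an isometry. If $\big|\|g(x)-g(y)\|-1\big|\le\eta$ on $\Sigma$, then $g$ is uniformly within $C\eta$ of an isometry.
\end{proposition}

For $u:M\to\R^N$, let $J_u(x,y):=\langle u(x)-u(y),x-y\rangle$, as a function on $\Sigma$. A \emph{Killing field} is a map $x\mapsto Ax+b$ with $A$ antisymmetric.

\begin{lemma}\label{lem:inf}
If $u$ is smooth and $J_u=0$, then $u$ is the restriction of a Killing field.
\end{lemma}

\begin{proof}
Take a patch for $a=b=({\rm id},u)$. By Theorem~\ref{thm:trans}, $\cZ=\{K=0\}$ near a generic point coming from the patch. There $\hX$ and $\hY$ project submersively to $\C^N$. So $u$ extends, near the two points, to smooth vector fields $u_1,u_2$ on open subsets of $\R^N$ whose graphs lie in $\hX$ and $\hY$. Since the polynomial defining $J_u$ vanishes on $\cZ$,
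\[
\langle u_2(x+e)-u_1(x),e\rangle=0
\]
for $(x,e)$ in an open subset of $\R^N\times\mathbb S^{N-1}$.

Differentiate in $x$ and in $e$, in a direction $\tau\perp e$, and subtract. This gives $\langle u_2(x+e)-u_1(x),\tau\rangle=-\langle\partial_\tau u_1(x),e\rangle$. In other words,
\[
u_2(x+e)=u_1(x)-Du_1(x)^{\top}e+\langle\partial_eu_1(x),e\rangle\,e .
\]
For a unit vector $\tau\perp e$, we can compute $\langle\partial_\tau u_2,\tau\rangle$ by differentiating this formula either in $x$ or in $e$. Equating the two results,
\[
2\langle\partial_\tau u_1,\tau\rangle-\langle\partial_eu_1,e\rangle=\langle\partial_\tau^2u_1,e\rangle .
\]
For fixed $x$, this is a polynomial identity on an open set of orthonormal pairs $(e,\tau)$. Since $N\ge3$, it holds for all such pairs. Replacing $e$ by $-e$ shows that the left side vanishes. Exchanging $e$ and $\tau$ then gives $\langle\partial_\tau u_1,\tau\rangle=0$. So $u_1$ is a Killing field.

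After subtracting it, $u=0$ on a piece $U$. Then $\langle u(y),x-y\rangle=0$ for $x\in U$ and $y\in S_x$. By Lemma~\ref{lem:span}, this affine function of $x$ is a multiple of $K(x,y)$, so it is zero. Thus $u=0$ on $S(U)$, and by iteration on $M$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
We first show that every bounded Borel map $u$ satisfies
\begin{equation}\label{eq:korn}
\min_{k\text{ Killing}}\ \sup_M\|u-k\|\le C\sup_\Sigma|J_u| .
\end{equation}
The matrix $A(x)=\int_{S_x}(x-y)(x-y)^\top dy$ is invertible, because $S_x$ lies in no hyperplane. Put
\[
Ru(x):=A(x)^{-1}\int_{S_x}\langle u(y),x-y\rangle\,(x-y)\,dy .
\]
Then $\sup\|u-Ru\|\le C\sup|J_u|$.

The operator $R^2$ integrates over paths $(x,y,z)$ of length two. The map $(x,y,z)\mapsto(x,z)$ is a submersion unless $S_x$ and $S_z$ are tangent at $y$. By Lemma~\ref{lem:local}(i), this excludes only two points $z\in S_y$ for each $(x,y)$. Cutting off small neighborhoods of these points, we see that $R^2$ is a limit, in the operator norm for the supremum norm, of operators with smooth kernels. So $R^2$ is compact and has continuous values.

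If \eqref{eq:korn} failed, there would be a bounded sequence $u_j$, at distance $1$ from the Killing fields, with $\sup|J_{u_j}|\to0$. Then $u_j-R^2u_j\to0$, so a subsequence converges uniformly to a continuous $u$ with $J_u=0$. Since $u=Ru$ and $R$ gains derivatives, $u$ is smooth. This contradicts Lemma~\ref{lem:inf}.

Now compose $g$ with an isometry so that the closest isometry to it is the identity. Write $g={\rm id}+u$ and $e=\sup\|u\|\le c_0$. We may assume $\eta\le e$. Then $|J_u|\le C(\eta+e^2)$. By \eqref{eq:korn}, $u$ is within $C(\eta+e^2)$ of a Killing field $k$ of size at most $Ce$. The time-one flow of $k$ is an isometry within $Ce^2$ of ${\rm id}+k$ on $M$. By minimality, $e\le C(\eta+e^2)$. For small $c_0$ this gives $e\le2C\eta$.
\end{proof}

\section{The algorithm and Proof of Theorem~\ref{thm:alg}}\label{sec:alg}

The algorithm first extracts a sketch of the unit-distance relation from the graph. It then finds a rough configuration by exhaustive search on a few vertices, and refines it by linear programming.

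\subsection{The sketch}

\begin{definition}
An \emph{$(\varepsilon,\theta)$-sketch} is a relation $\sim$ on $[n]$, together with numbers $\omega(v,w)$, such that:
\begin{itemize}
\item[(S1)] every point of $M$ is within $\varepsilon$ of a latent point;
\item[(S2)] $\|X_v-X_w\|\le1-\varepsilon$ implies $v\sim w$, which in turn implies $\|X_v-X_w\|\le1+\varepsilon$;
\item[(S3)] $c\|X_v-X_w\|\le\omega(v,w)\le C(\|X_v-X_w\|+\varepsilon)^\theta$.
\end{itemize}
\end{definition}

Let $\varepsilon_0:=(n^{-1}\log^2n)^{1/d}$. The next lemma combines the common-neighbor statistic of \cite{ZLZ17,FMR25} with the use of clusters in \cite{HJM24}.

\begin{lemma}\label{lem:sketch}
With probability $1-o(1)$, we can compute from $G$, in polynomial time, a sketch with $(\varepsilon,\theta)=(n^{-1/(7d)},1/3)$. For the hard-disc link we can take $(\varepsilon,\theta)=(\varepsilon_0,1)$.
\end{lemma}

\begin{proof}
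Let $W_x=\rp(\|x-\cdot\|)$. The link is a Lipschitz function plus a mixture of indicators of balls of radius at most $r_M$. So Lemma~\ref{lem:local}(iii) and Assumption~\ref{as:alg} give
\[
\|W_x-W_z\|_{L^1(\mu)}\le C\|x-z\|,\qquad\|W_x-W_z\|_{L^2(\mu)}^2\ge c\|x-z\|^{1/\theta}.
\]
Write $\mathcal N(v)$ for the neighborhood of $v$ in $G$. By the Chernoff and Hoeffding bounds, two events hold with probability $1-o(1)$. First, each ball of radius $t\in[\varepsilon_0,1]$ centered on $M$ contains at least $cnt^d$ latent points. Second, for all $v\ne z$, the ratio $|\mathcal N(v)\cap\mathcal N(z)|/n$ is within $\varepsilon_0$ of $\langle W_{X_v},W_{X_z}\rangle$. Define
\[
\rho(v,w):=\frac1n\max_{z\ne v,w}\Big||\mathcal N(v)\cap\mathcal N(z)|-|\mathcal N(w)\cap\mathcal N(z)|\Big| .
\]
Then $\rho(v,w)\le C(\|X_v-X_w\|+\varepsilon_0)$. Testing with one $X_z$ near $X_v$ and one near $X_w$ gives $2\rho(v,w)\ge\|W_{X_v}-W_{X_w}\|^2_{L^2(\mu)}-C\varepsilon_0$. So $\omega:=(\rho+\varepsilon_0)^\theta$ satisfies (S3).

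For the hard-disc link, let $\sim$ be adjacency or equality. In general, put $U_v=\{w:\rho(v,w)\le n^{-1/(2d)}\}$. This cluster has at least $c\sqrt n$ vertices and latent radius at most $Cn^{-1/(6d)}$. Condition on the latent points. For two vertex sets of sizes $k,l\ge c\sqrt n$, the edge density between them deviates by more than $n^{-1/5}$ from the average of $\rp$ with probability at most $2\exp(-cn^{-2/5}kl)$. There are at most $n^{k+l}$ such pairs of sets, so with probability $1-o(1)$ none deviates. Declare $v\sim w$ if the edge density between $U_v$ and $U_w$ exceeds $s$. Assumption~\ref{as:alg} now gives (S2).
\end{proof}

For a configuration $Z=(Z_v)_{v\in[n]}$, let ${\rm err}(Z):=\min_T\max_v\|Z_v-T(X_v)\|$, where $T$ ranges over the isometries of $\R^N$.

\subsection{A rough configuration}
Call the first $m=\lceil\log\log n\rceil$ vertices \emph{landmarks}. Exhaustive search on landmarks also appears in \cite{AC17}. With probability $1-o(1)$, their latent points are $o(1)$-dense in $M$. Let $a(v)$ be a landmark minimizing $\omega(v,\cdot)$, and put
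\[
\beta:=1/m+\max_v\omega(v,a(v))=o(1).
\]
Let $\partial v$ be the set of $w$ for which there is $w'$ with $\omega(w,w')\le\beta$, $v\sim w$ and $v\not\sim w'$. By (S1)--(S3), the latent points of $\partial v$ are within Hausdorff distance $C\beta$ of $S_{X_v}$.

A \emph{candidate} is a configuration with $Z_v=Z_{a(v)}$ for all $v$, taking values in $\frac1m\mathbb Z^N\cap[-m,m]^N$. Its \emph{score} is the least integer $\Lambda\ge1$, possibly infinite, such that for all $v,w$:
\begin{itemize}
\item[(i)] $\|Z_v-Z_w\|\le\Lambda(\omega(v,w)+\beta)$;
\item[(ii)] $\|Z_v-Z_w\|\le1+\Lambda\beta$ if $v\sim w$, and $\|Z_v-Z_w\|\ge1-\Lambda\beta$ otherwise;
\item[(iii)] the image of $\partial v$ contains the vertices of an $N$-simplex of volume at least $1/\Lambda$.
\end{itemize}
Here we take $a(v)=v$ for landmarks, which is consistent because $\rho(v,v)=0$. There are $n^{o(1)}$ candidates, and each can be scored in polynomial time. The algorithm picks one of least score.

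\begin{lemma}\label{lem:rough}
The chosen candidate satisfies ${\rm err}(Z)=o(1)$.
\end{lemma}

\begin{proof}
Rounding the true positions of the landmarks gives a candidate with error at most $C\beta$. By compactness, each $S_x$ contains the vertices of a simplex of volume at least $c$. So this candidate has bounded score, and so does the chosen one.

Suppose the error stays bounded below along a sequence of sketches with $n\to\infty$. Translate so that $Z_1=0$. By (i), (S3) and the Arzel\`a--Ascoli argument, there are a subsequence and a continuous $f:M\to\R^N$ with $\max_v\|Z_v-f(X_v)\|\to0$. By (ii), $K_f=0$ on $\Sigma$. By (iii), each $f(S_x)$ spans $\R^N$ affinely. So $f$ is smooth, by Lemma~\ref{lem:smooth} with $M'=\R^N$.

Choose $x$ with $df_x\ne0$. Then $d_xK_f=2\langle df_x,f(y)-f(x)\rangle$ is nonzero for some $y\in S_x$. By Proposition~\ref{prop:BQ}, $f$ is an isometry, which is a contradiction.
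\end{proof}

\subsection{Refinement}
Given $Z$ and $t>0$, put $q_{vw}(u):=\|Z_v-Z_w\|^2+2\langle Z_v-Z_w,u_v-u_w\rangle$. Consider the following linear constraints on $u_1,\dots,u_n\in\R^N$:
\begin{gather*}
\|u_v\|_\infty\le t,\qquad\|Z_v+u_v-Z_w-u_w\|_\infty\le\omega(v,w)\log n,\\
q_{vw}(u)\le1+3\varepsilon\ \text{ if }v\sim w,\qquad q_{vw}(u)\ge1-2\varepsilon-4Nt^2\ \text{ if }v\not\sim w .
\end{gather*}
One round finds the smallest feasible $t$ among the powers of $1/2$ in $[1/n,1]$, and replaces $Z$ by $Z^+=Z+u$, rounded to precision $1/n$. The algorithm performs $\lceil\log_2n\rceil$ rounds and returns the result.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The running time is polynomial. Put $\eta=\varepsilon^\theta\log n$, and suppose $e={\rm err}(Z)$ is small and is attained by $T$. For large $n$, the true correction $u_v=T(X_v)-Z_v$ is feasible for every $t\ge e$. So the chosen $t$ is at most $2e+2/n$.

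Let $g(x)=Z^+_v$, where $X_v$ is the latent point nearest to $x$. Then $g$ is within $C(e+\varepsilon)$ of $T$. Let $(x,y)\in\Sigma$, with $v$ as above. By (S1) and (S2), there are latent points $X_w,X_{w'}$ within $C\varepsilon$ of $y$ such that $v\sim w$ and $v\not\sim w'$. By the second constraint and (S3), both $Z^+_w$ and $Z^+_{w'}$ are within $C\eta$ of $g(y)$. The last two constraints then give
\[
\big|\|g(x)-g(y)\|-1\big|\le C(\eta+e^2).
\]
By Proposition~\ref{prop:stab}, ${\rm err}(Z^+)\le C(\eta+e^2)\le C\eta+e/2$. We start from $e=o(1)$, by Lemma~\ref{lem:rough}. So the final error is at most $C\eta$, and Lemma~\ref{lem:sketch} gives the two stated rates.
\end{proof}

\section{Open Problems}
\begin{enumerate}
\item \textbf{Algebraic manifolds.} Which algebraic manifolds of codimension at least two are determined by their hard-disc graphs?
\item \textbf{Efficiency.} We have not tried to optimize the rates in Theorem~\ref{thm:alg}. It would be useful to have explicit constants, a practical replacement for the exhaustive search, and an algorithm for the algebraic hypersurfaces of Theorem~\ref{thm:ident}(b).
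\item \textbf{Analytic competitors.} The first example in Appendix~\ref{sec:examples} uses bump functions. Can the condition $N'\le N$ be dropped from Theorem~\ref{thm:ident}(a) when both manifolds are real-analytic?
\end{enumerate}

\appendix

\section{Genericity}

\begin{lemma}\label{lem:generic}
Fix a closed manifold of dimension $d\ge2$. For a residual set of smooth embeddings in $\R^N$, the image $M$ is nowhere algebraic, and no $S_x$ of radius $r<r_M$ lies in a hyperplane.
\end{lemma}

\begin{proof}
Suppose some nonzero polynomial vanishes on a piece, and let $P$ be one of least degree. Then $\nabla P\ne0$ somewhere on that piece. For fixed $P$, the $k$-jets that lie in $\{P=0,\nabla P\ne0\}$ have codimension $\binom{k+d}{d}$. Letting $P$ vary with bounded degree lowers this by an amount independent of $k$. For large $k$ we obtain, in charts, a semialgebraic set of jets of codimension greater than $d$. By Thom's jet transversality theorem, a residual set of embeddings avoids it. Now intersect over all degrees.

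For the second property, fix a sphere and a hyperplane transversal to it. Consider the $k$-jets transversal to the sphere whose intersection with it lies, to order $k$, in the hyperplane. They have codimension at least $\binom{k+d-1}{d-1}$. This tends to infinity because $d\ge2$, so the same argument applies.
\end{proof}

\section{Examples where the graph does not determine the manifold}\label{sec:examples}

In each example we give a map $f$ that preserves all edge probabilities, and take $M'=f(M)$ and $\mu'=f_*\mu$.

\smallskip\noindent\textit{Larger ambient dimension.}
Let $M$ be nowhere spherical, and let $\rp$ be a step function with its jump at $r<r_M$. Choose smooth functions $\chi_1,\dots,\chi_m\ge0$ on $M$, with $\sum_i\chi_i^2=1$ and with supports of diameter less than $r$. Put $f(x)=(\sqrt{1-\epsilon}\,x,\ r\sqrt{\epsilon/2}\,\chi(x))\in\R^{N+m}$. Then
\[
K_f(x,y)=(1-\epsilon)K(x,y)+\epsilon r^2\langle\chi(x),\chi(y)\rangle ,
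\]
which has the same sign as $K$. For small $\epsilon$ we have $r<r_{M'}$. A nonzero $\chi_i$ vanishes on a piece, so it is not affine. Thus $M'$ spans more than $N$ dimensions and is not similar to $M$.

\smallskip\noindent\textit{Algebraic manifolds of higher codimension.}
For $0<b\le1/2$, embed $\mathbb S^d$ by $x\mapsto(x,b\,x\otimes x)$. The squared distance is $2(1-t)+2b^2(1-t^2)$, where $t=\langle x,y\rangle$, and this is strictly decreasing in $t$. So a strictly decreasing link, or a step link of small radius, for one value of $b$ can be converted into one for any other value. All these manifolds lie in the same space and have diameter $2$. They are not similar, since their intrinsic radii $\sqrt{1+2b^2}$ differ.

\smallskip\noindent\textit{Spherical pieces.}
A bump on a flat region can be reflected, as observed for curves in \cite{HJM24}. On a spherical region one can use the inversion of Peaucellier's linkage instead. Let $\kappa=1-r^2$ and $x^*=\kappa x/\|x\|^2$. For $\|y\|=1$,
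\[
K(x^*,y)=\frac{\kappa}{\|x\|^2}\,K(x,y).
\]
Let $M$ be the unit sphere with a smooth radial dent of diameter $r/2$ and depth of order $r^2$. Arrange that an annulus in the dent lies on the sphere of radius $\sqrt\kappa$, and that the disc it surrounds dips below this sphere. The curvature can be bounded independently of $r$. Let $f(x)=x^*$ on the disc, and $f(x)=x$ elsewhere. For small $r$ we have $r<\min\{r_M,r_{M'}\}$, and $f$ preserves the sign of $K$. The two dents have different depths, so $M$ and $M'$ are not similar.

\begin{thebibliography}{DDHM22}
\bibitem[AC17]{AC17} E. Arias-Castro. Some theory for ordinal embedding. \emph{Bernoulli} 23, 2017.
\bibitem[ACPV21]{ACPV21} E. Arias-Castro, A. Channarond, B. Pelletier, N. Verzelen. On the estimation of latent distances using graph distances. \emph{Electron. J. Stat.} 15, 2021.
\bibitem[Ax71]{Ax71} J. Ax. On Schanuel's conjectures. \emph{Ann. of Math.} 93, 1971.
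\bibitem[BCD11]{BCD11} H. Bahouri, J.-Y. Chemin, R. Danchin. \emph{Fourier Analysis and Nonlinear Partial Differential Equations}. Springer, 2011.
\bibitem[BCL10]{BCL10} C. Borgs, J. Chayes, L. Lov\'asz. Moments of two-variable functions and the uniqueness of graph limits. \emph{Geom. Funct. Anal.} 19, 2010.
\bibitem[BQ53]{BQ53} F. S. Beckman, D. A. Quarles. On isometries of Euclidean spaces. \emph{Proc. Amer. Math. Soc.} 4, 1953.
\bibitem[CAC26]{CAC26} E. Coda, E. Arias-Castro. Theoretical foundations of ordinal spherical multidimensional scaling. arXiv:2609.07852.
\bibitem[DDHM22]{DDHM22} V. Dani, J. D\'iaz, T. Hayes, C. Moore. Improved reconstruction of random geometric graphs. \emph{ICALP}, 2022.
\bibitem[DGM26]{DGM26} K. Dubin, C. Gorski, M. Michelen. The geometry of the giant component of random geometric graphs. arXiv:2606.01627.
\bibitem[EHZ04]{EHZ04} P. Ebenfelt, X. Huang, D. Zaitsev. Rigidity of CR-immersions into spheres. \emph{Comm. Anal. Geom.} 12, 2004.
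\bibitem[Fed59]{Fed59} H. Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.} 93, 1959.
\bibitem[FMR25]{FMR25} C. Fefferman, J. Marty, K. Ren. Recovering geodesic distances from noisy observations. arXiv:2511.13025.
\bibitem[GHT10]{GHT10} S. Gortler, A. Healy, D. Thurston. Characterizing generic global rigidity. \emph{Amer. J. Math.} 132, 2010.
\bibitem[Har77]{Har77} R. Hartshorne. \emph{Algebraic Geometry}. Springer, 1977.
\bibitem[HJM24]{HJM24} H. Huang, P. Jiradilok, E. Mossel. Reconstructing the geometry of random geometric graphs. arXiv:2402.09591.
\bibitem[HJM25]{HJM25} H. Huang, P. Jiradilok, E. Mossel. Reconstructing Riemannian metrics from random geometric graphs. arXiv:2511.05434.
\bibitem[HJM26]{HJM26} H. Huang, P. Jiradilok, E. Mossel. Denoising distances beyond the volumetric barrier. arXiv:2604.00432.
\bibitem[Jan13]{Jan13} S. Janson. \emph{Graphons, Cut Norm and Distance, Couplings and Rearrangements}. NYJM Monographs 4, 2013.
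\bibitem[KvL14]{KvL14} M. Kleindessner, U. von Luxburg. Uniqueness of ordinal embedding. \emph{COLT}, 2014.
\bibitem[Laz04]{Laz04} R. Lazarsfeld. \emph{Positivity in Algebraic Geometry I}. Springer, 2004.
\bibitem[MS19]{MS19} M. Mainkar, B. Schmidt. Preserve one, preserve all. arXiv:1909.05276.
\bibitem[Sog93]{Sog93} C. Sogge. \emph{Fourier Integrals in Classical Analysis}. Cambridge University Press, 1993.
\bibitem[Web77]{Web77} S. Webster. On the mapping problem for algebraic real hypersurfaces. \emph{Invent. Math.} 43, 1977.
\bibitem[ZLZ17]{ZLZ17} Y. Zhang, E. Levina, J. Zhu. Estimating network edge probabilities by neighbourhood smoothing. \emph{Biometrika} 104, 2017.
\end{thebibliography}

\end{document}
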